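# A Sharp Threshold for Learning Balanced Games with Compact Distributed Ratings under Random Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-dimensional Elo (mElo) rating system is distributed: a game changes only the ratings of its two participants, and a forecast reads only two ratings. We determine how much data this property costs when $m$ unrated players meet in uniformly random pairs to play a fixed balanced game. Such a game has finitely many styles of play, each of which wins half the time against the population. Let $\lambda>0$ be the squared operator norm of the game, and let $n^*=\ln m/\ln(1+\lambda)$. We prove that every distributed rating system with $m^{o(1)}$ bits per player needs $(1-o(1))n^*$ games per player to gain a constant advantage over a coin toss. Conversely, mElo with tuned initial ratings and learning rates gains such an advantage after $n^*+O(1)$ games per player, with probability arbitrarily close to one. A centralised estimator needs only a constant number of games per player. We finish with the consequences for users of mElo.

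**Keywords:** rating; non-transitivity; distributed algorithms; lower bounds

## 1. Introduction

Elo ratings are widely used to forecast games, partly because they are so easy to maintain. Two players can update their ratings after a game without consulting anyone else.

A single number per player cannot describe a cycle such as rock–paper–scissors. The mElo rating system of Balduzzi et al. [2] therefore gives each player a vector. Hamilton, Kalenkova and Roughan [1] examined why mElo often disappoints in practice. They repaired its update rule and its initialisation, and they identified the *distributed property* as the feature that lets it serve large populations. They left the amount of data that mElo needs as future work.

This raises a question: how quickly could any repair of mElo learn, if it keeps the distributed property? We answer it to leading order for random pairings and balanced games, in which a player's win rate reveals nothing and all of the structure is cyclic. The answer is

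$$n^*=\frac{\ln m}{\ln(1+\lambda)}$$

games per player, where $m$ is the number of players and $\lambda$ measures the strongest cycle. The lower bound allows arbitrary update rules, which may use the players' names, shared randomness and unlimited computation.

For a fixed balanced game under random pairing, our contributions are as follows.

1. We prove that a distributed system with $b$ bits per player has vanishing advantage for the first $(\ln(m/b)-11\ln\ln m)/\ln(1+\lambda)$ rounds. The underlying inequality also covers nearly balanced games (Theorem 1).
2. We prove that suitably tuned mElo, with $O(\ln m)$ bits per player, has a constant advantage after $n^*+O(1)$ rounds, with probability arbitrarily close to one (Theorem 2). It is thus optimal to within $O(\ln\ln m)$ rounds among systems with polylogarithmic ratings.
3. We show that both restrictions on the system matter. A centralised estimator needs $O(1)$ rounds. Distributed systems with unlimited ratings need $\Theta(\ln m)$ rounds, with a strictly smaller constant than in $n^*$.

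## 2. Background

A *game* consists of a set $\mathcal X$ of $q$ styles, a distribution $\pi$ on $\mathcal X$ with positive entries, and a skew-symmetric function $K:\mathcal X^2\to[-1,1]$. There are $m$ players, where $m$ is even. Their hidden styles $X_1,\dots,X_m$ are drawn independently from $\pi$. Writing $K_{ij}=K(X_i,X_j)$, Player $i$ beats Player $j$ with probability $(1+K_{ij})/2$.

In each *round*, the players are paired by a fresh uniformly random perfect matching. We record a result as $Y_{ij}=-Y_{ji}\in\{\pm1\}$, which has mean $K_{ij}$. Results are independent given the styles and pairings.

As in [2], we split the game into transitive and cyclic parts:

$$d(x)=\sum_{x'}\pi(x')K(x,x'),\qquad K_0(x,x')=K(x,x')-d(x)+d(x').$$

Then $|K_0|\le3$, and $K_0$ has $\pi$-mean zero in each variable. The *imbalance* is $\beta=\max_x|d(x)|$, and the game is *balanced* if $\beta=0$. For example, every symmetric zero-sum game is balanced when the styles are drawn from a Nash equilibrium.

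Let $\lambda$ be the squared operator norm of the kernel $K_0$ on $L^2(\pi)$. We assume throughout that $\lambda>0$. The nonzero singular values of $K_0$ come in equal pairs, and their squares sum to $\mathbb EK_0^2\le\mathbb EK^2\le1$. Hence $\lambda\le1/2$.

*Rock–paper–scissors* is the game with $\mathcal X=\mathbb Z_3$, uniform $\pi$ and $K(x,x+1)=\theta\in(0,1]$. It is balanced, and $\lambda=\theta^2/3$.

### 2.1. Distributed Rating Systems

In its simplest form, mElo gives Player $i$ a rating $C_i\in\mathbb R^2$ and forecasts a win over Player $j$ with probability $\sigma(A_{ij})$. Here $\sigma$ is the logistic function, $A_{ij}=C_i^\top\Omega C_j$ and $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. After a game, both players simultaneously apply

$$C_i\leftarrow C_i+\eta\left(\frac{1+Y_{ij}}2-\sigma(A_{ij})\right)\Omega C_j. \tag{1}$$

The following definition retains only the distributed property.

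**Definition 1.** A *distributed rating system with $b\ge1$ bits* has a set $\Sigma$ of at most $2^b$ possible ratings. When $i$ meets $j$ in round $t+1$, the rating $s_i$ is replaced by $F_t(i,j,s_i,s_j,Y_{ij})$. After round $t$, the system forecasts that $i$ beats $j$ with probability $(1+\hat K_{ij})/2$, where $\hat K_{ij}=\hat K_t(i,j,s_i,s_j)\in[-1,1]$. The rules $F_t,\hat K_t$ and the initial ratings may depend on $m$ and on the game. They may be jointly random, but are independent of the styles, pairings and results.

At finite precision, this includes Elo, mElo in any dimension, and the normalised mElo of [1].

We write $\operatorname{av}$ for an average over all players $i$, or over all $m^2$ pairs $(i,j)$. We assess the forecasts after round $t$ by

$$\mathrm{Edge}_t=\operatorname{av}K_{ij}\hat K_{ij},\qquad \mathrm{Err}_t=\operatorname{av}(K_{ij}-\hat K_{ij})^2 .$$

A small edge rules out the usual kinds of success. A system that names a winner is right with average probability $(1+\mathrm{Edge}_t)/2$. The gain in log-likelihood over a coin toss is $\operatorname{av}\mathbb E\ln(1+Y_{ij}\hat K_{ij})\le\mathrm{Edge}_t$.

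### 2.2. Relation to Earlier Work

Convergence rates for scalar Elo under the Bradley–Terry model are given in [3]. Definition 1 describes a kind of population protocol [4], and particular protocols for detecting communities are analysed in [5,6].

A logarithmic delay is known for online gradient descent from a random start [7]. Dey [8] found its exact constant, and the best step size, for Oja's algorithm on Gaussian data. Theorem 2 is an analogue of that result. These results concern particular algorithms, whereas Theorem 1 concerns every update rule.

The closest general lower bounds that we know show that local algorithms [9] and local streaming algorithms [10] cannot find symmetric communities in graphs of bounded average degree without side information. The underlying argument uses disjoint neighbourhoods. Here it stops at about $\frac12\log_2m$ rounds, when two players' histories begin to overlap, and it gives no dependence on $\lambda$.

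Bounds for noisy broadcast [11] and memory-limited learning [12] rely on restrictions that are absent here. Our players exchange ratings without noise, and their combined memory may be far larger than the dataset.

We borrow two ideas. The first, from robust reconstruction on trees [13], is that weak information grows at a rate set by a linearisation. The second is Maurey's method of replacing an average by a short random sample [14].

## 3. Centralised Ratings

We first show that the results of a few rounds already contain enough information. We need a concentration inequality for one round, which we will use again in Section 4.

**Lemma 1.** *Fix the styles and functions $\gamma_{ij}:\{\pm1\}\to[-L,L]$. Put $\bar\gamma=\operatorname{av}\mathbb E\gamma_{ij}(Y_{ij})$ and $V=\operatorname{av}\mathbb E\gamma_{ij}(Y_{ij})^2$, where $Y_{ii}$ is a fair sign. Play one round, and let $G$ be the average over $i$ of $\gamma_{ij}(Y_{ij})$, with $j$ the opponent of $i$. For $0<\delta\le1/(4L)$,*

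$$\mathbb Ee^{\delta mG}\le\sqrt m\,e^{\delta m(\bar\gamma+4\delta V)}.$$

**Proof.** Define the symmetric matrix $w_{ij}=\mathbb E\exp\big(\delta\gamma_{ij}(Y_{ij})+\delta\gamma_{ji}(-Y_{ij})\big)$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\operatorname{av}w_{ij}^2\le1+4\delta(\bar\gamma+4\delta V).$$

We have $\mathbb Ee^{\delta mG}=\operatorname{haf}(w)/(m-1)!!$, where $\operatorname{haf}(w)$ sums the products of the weights over perfect matchings.

Two perfect matchings together form doubled edges and even cycles. A union with $r$ cycles of length at least four arises from $2^r$ ordered pairs of matchings, and also from $2^r$ permutations. Hence $\operatorname{haf}(w)^2\le\operatorname{per}(w)$, as in [15].

The Carlen–Lieb–Loss inequality [16] states that every $m\times m$ matrix satisfies

$$|\operatorname{per}(w)|\le m!\prod_i\Big(\frac1m\sum_j|w_{ij}|^2\Big)^{1/2}.$$

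By the AM–GM inequality, this is at most $m!\,(\operatorname{av}w_{ij}^2)^{m/2}$. Since $m!\le m\,((m-1)!!)^2$, we obtain $\mathbb Ee^{\delta mG}\le\sqrt m\,(\operatorname{av}w_{ij}^2)^{m/4}$, and the claim follows. □

The next statement is a standard least-squares bound. For an assignment $x\in\mathcal X^m$, let $D(x)=\operatorname{av}(K_{ij}-K(x_i,x_j))^2$. Let $Q(x)$ be the mean of $(Y_{ij}-K(x_i,x_j))^2$ over the games of the first $n$ rounds.

**Proposition 1.** *With probability at least $1-1/m$, every assignment $x$ satisfies*

$$D(x)\le2\big(Q(x)-Q(X)\big)+256\left(\frac{\ln q}n+\frac{2\ln m}m\right).$$

**Proof.** Apply Lemma 1 to $\gamma_{ij}(y)=(y-K_{ij})^2-(y-K(x_i,x_j))^2$, with $L=4$ and $\delta=1/128$. Here $\bar\gamma=-D(x)$ and $V\le16D(x)$. Multiplying over the rounds gives

$$\mathbb E\exp\big(\delta mn\,[Q(X)-Q(x)+D(x)/2]\big)\le m^{n/2}.$$

Now use Markov's inequality and a union bound over the $q^m$ assignments. □

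An administrator who knows the game and minimises $Q$ therefore reaches any fixed error in $O(1)$ rounds. The records occupy only $O(\ln m)$ bits per player.

## 4. A Lower Bound for Distributed Ratings

When $\beta>0$, one round is already informative. If $Y_i$ is Player $i$'s first result, then the expected edge of the forecast $\hat K_{ij}=(Y_i-Y_j)/2$ tends to $\mathbb E\,d(X_1)^2>0$. A balanced game offers no such starting point. In this section, we show that information must then be amplified from almost nothing, by a factor of at most about $1+\lambda$ per round.

**Theorem 1.** *There is a constant $L$, depending only on $\lambda$, with the following property. For every distributed rating system with $b$ bits and every $n\ge1$, with probability at least $1-1/m$,*

$$\max_{t\le n}|\mathrm{Edge}_t|\le Ln^4\sqrt\Delta,\qquad\text{where}\quad\Delta=(1+\lambda)^n\left(\beta^2+\frac{(b+\ln(qm))\ln m}{m}\right).$$

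**Corollary 1.** *In a fixed balanced game, as $m\to\infty$, the edge tends to zero in probability, uniformly over the rounds*

$$t\le\frac{\ln(m/b)-11\ln\ln m}{\ln(1+\lambda)}.$$

The corollary follows because $n^8\Delta=O(1/\ln m)$ in this range. When $b=m^{o(1)}$, the range extends to $(1-o(1))n^*$.

### 4.1. What One Round Can Teach

Condition on the system's own randomness, and append each player's name to their rating. The rules are now deterministic functions $F_t(s,s',y)$ and $\hat K_t(s,s')$, and $|\Sigma|\le m2^b$. Put $Z=q|\Sigma|$ and $M=36/\lambda$.

In this section, implied constants depend only on $\lambda$. Norms and inner products are those of $L^2(\pi)$, and *centred* means having $\pi$-mean zero.

**Definition 2.** A *decoder* is a function $f:\mathcal X\times\Sigma\to[-M,M]$ that is centred in its first variable. Its *gain*, at the current ratings, is

$$G(f)=\operatorname{av}\big[2f(X_i,s_i)-\|f(\cdot,s_i)\|^2\big].$$

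The gain measures how well $f$ reads a player's style from their rating. If $a>0$ and $ap$ is a decoder with gain at most $\Gamma$, then

$$2\operatorname{av}p(X_i,s_i)\le\Gamma/a+a\operatorname{av}\|p(\cdot,s_i)\|^2. \tag{2}$$

Some decoder always has a large gain, because a decoder could look up the style from the name. We will show that only a small family of decoders, fixed in advance, matters.

**Lemma 2.** *There are constants $\delta_0>0$ and $L_1\ge1$, depending only on $\lambda$, with the following property. Let $0<\delta\le\delta_0$ and $l=\lceil\delta^{-2}\ln m\rceil$. To each decoder $f$ and rule $F$ we can assign a set $\mathcal D(f,F)$ of at most $6Z^l$ decoders. Suppose that they all have gain at most $\Gamma\in[0,\delta^4]$ before a round played with rule $F$. Then for each $B\ge1$, with conditional probability at least $1-\sqrt me^{-B}$, after the round*

$$G(f)\le(1+\lambda+L_1\delta)\Gamma+L_1(\beta^2+B/m)/\delta .$$

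**Proof.** We build $\mathcal D=\mathcal D(f,F)$ as we go. Whenever we use (2), we put the corresponding decoder into $\mathcal D$ for *every* value of its parameters. Thus $\mathcal D$ does not depend on the actual styles or ratings. We take $\delta_0$ small enough for each step below.

Define centred functions $g_{s,s'}$ and $h_{s,s'}$ by

$$f(x,F(s,s',y))=g_{s,s'}(x)+y\,h_{s,s'}(x),\qquad y=\pm1.$$

They satisfy $g^2+h^2\le M^2$. Abbreviate the subscript $s_i,s_j$ to $ij$, and put $N=\operatorname{av}(\|g_{ij}\|^2+\|h_{ij}\|^2)$.

The gain of $f$ after the round is the variable $G$ of Lemma 1 for

$$\gamma_{ij}(y)=2(g_{ij}+yh_{ij})(X_i)-\|g_{ij}+yh_{ij}\|^2,$$

which is bounded in modulus by $2M+M^2$. With $\xi_{ij}=h_{ij}(X_i)-\langle g_{ij},h_{ij}\rangle$, we have

$$\bar\gamma=2\operatorname{av}g_{ij}(X_i)+2\operatorname{av}K_{ij}\xi_{ij}-N. \tag{3}$$

Next define

$$u_{s,s'}(x')=\sum_x\pi(x)K_0(x,x')h_{s,s'}(x),$$

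$$W(x,s;x',s')=K_0(x,x')\big(h_{s,s'}(x)-\langle g_{s,s'},h_{s,s'}\rangle\big)-u_{s,s'}(x').$$

The function $u$ is centred, with $\|u\|^2\le\lambda\|h\|^2$ and $|u|\le3\|h\|$. The function $W$ is centred in both $x$ and $x'$, and

$$|W|\le L_0:=6M+3M^2,\qquad W^2=O\big(h_{s,s'}(x)^2+\|h_{s,s'}\|^2\big). \tag{4}$$

Write $W_{ij}=W(X_i,s_i;X_j,s_j)$. Since $|K-K_0|\le2\beta$,

$$2K_{ij}\xi_{ij}\le2u_{ij}(X_j)+2W_{ij}+4\beta^2/\delta+\delta\xi_{ij}^2. \tag{5}$$

*Step 1: second moments.* For fixed $s'$, let

$$p(x,s)=g_{s,s'}(x)^2+h_{s,s'}(x)^2-\|g_{s,s'}\|^2-\|h_{s,s'}\|^2.$$

Then $p/M$ is a decoder, and $\|p\|^2\le M^2(\|g\|^2+\|h\|^2)$. Apply (2) with $a=1/M$, set $s'=s_j$ and average over $j$. This gives

$$\operatorname{av}\big[g_{ij}(X_i)^2+h_{ij}(X_i)^2\big]\le N+M(N+\Gamma)/2.$$

Consequently both $V$ and $\operatorname{av}\xi_{ij}^2$ are $O(N+\Gamma)$.

*Step 2: the term $W$ is negligible.* Put

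$$\bar W(x,s)=\operatorname{av}W(x,s;X_j,s_j),\qquad S(x,s)=\operatorname{av}\|W(x,s;\cdot,s_j)\|^2\le L_0^2.$$

For each $(x,s)$, apply (2) to $\pm W(x,s;\cdot,\cdot)$ with $a=\delta$. We obtain

$$2|\bar W(x,s)|\le\Gamma/\delta+\delta S(x,s).$$

Since $\Gamma\le\delta^4$, it follows that $|\bar W|\le\tau/2$, where $\tau=(1+L_0^2)\delta$. It also follows that $\bar W^2\le\delta^2(\Gamma+L_0^2S)$. By (4),

$$\operatorname{av}\|\bar W(\cdot,s_i)\|^2=O\big(\delta^2(N+\Gamma)\big). \tag{6}$$

We cannot put $\bar W/\tau$ into $\mathcal D$, because it depends on the whole population. Instead, for each list $\omega\in(\mathcal X\times\Sigma)^l$, let

$$W_\omega(x,s)=\frac1l\sum_{r=1}^lW(x,s;\omega_r).$$

Form $W_\omega^\circ$ by clipping $W_\omega$ to $[-\tau,\tau]$ and then subtracting its $\pi$-mean in $x$. Each $W_\omega^\circ/\tau$ is a decoder.

Now draw the $\omega_r$ independently and uniformly from the $m$ pairs $(X_j,s_j)$, so that $\mathbb E_\omega W_\omega=\bar W$. By Hoeffding's inequality, clipping changes a given entry with probability at most $2\exp(-l\tau^2/(8L_0^2))\le2m^{-2}$. As $\bar W$ is centred,

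$$|\mathbb E_\omega W_\omega^\circ-\bar W|\le4L_0m^{-2}.$$

Neither clipping nor centring increases the norm. By (4) and (6),

$$\mathbb E_\omega\operatorname{av}\|W_\omega^\circ(\cdot,s_i)\|^2\le\operatorname{av}\|\bar W(\cdot,s_i)\|^2+O(N/l)=O\big(\delta^2(N+\Gamma)\big).$$

Apply (2) to $W_\omega^\circ$ with $a=1/\tau$, and take the expectation over $\omega$. This yields

$$2\operatorname{av}W_{ij}=2\operatorname{av}\bar W(X_i,s_i)\le O\big(\delta(N+\Gamma)+m^{-2}\big).$$

Combining (3), (5) and Steps 1 and 2, there is a constant $L_2$ such that

$$\bar\gamma+4\delta V\le2\operatorname{av}g_{ij}(X_i)+2\operatorname{av}u_{ij}(X_j)-\alpha N+L_2\delta\Gamma+\frac{4\beta^2}\delta+\frac{L_2}{m^2}, \tag{7}$$

where $\alpha=1-L_2\delta\ge1/2$.

*Step 3: the two main terms.* For each $s'$, apply (2) to $(x,s)\mapsto g_{s,s'}(x)$ with $a=\alpha$. Averaging over $s'=s_j$ gives

$$2\operatorname{av}g_{ij}(X_i)\le\Gamma/\alpha+\alpha\operatorname{av}\|g_{ij}\|^2.$$

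For each $s$, apply (2) with $a=\alpha/\lambda$ to

$$(x',s')\mapsto u_{s,s'}(x')\,\mathbf 1\{\|h_{s,s'}\|\le12\}.$$

This function is centred and bounded by $36$, so its multiple by $a$ is a decoder. For the pairs with $\|h_{ij}\|>12$, we have directly that $2u_{ij}(X_j)\le6\|h_{ij}\|\le\alpha\|h_{ij}\|^2$. Using $\|u\|^2\le\lambda\|h\|^2$ for the other pairs, we obtain

$$2\operatorname{av}u_{ij}(X_j)\le\lambda\Gamma/\alpha+\alpha\operatorname{av}\|h_{ij}\|^2.$$

When we substitute these two bounds into (7), the terms in $N$ cancel:

$$\bar\gamma+4\delta V\le(1+\lambda)\Gamma/\alpha+L_2\delta\Gamma+4\beta^2/\delta+L_2m^{-2}.$$

By Lemma 1 and Markov's inequality, $G(f)\le\bar\gamma+4\delta V+B/(\delta m)$ with the required probability. Finally, we used at most $3|\Sigma|+2Z+Z^l\le6Z^l$ decoders. □

Step 3 explains the factor $1+\lambda$. A player keeps their own information, and receives a fraction $\lambda$ of their opponent's through the result of the game. Step 2 shows that nonlinear combinations of the two ratings add almost nothing while this information is small.

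### 4.2. Proof of Theorem 1

We may assume that $\delta_0\le1/(2M)$. Set $\delta=\delta_0/n$ and $B=(n+1)\ln(16Z^l)+2\ln m$, and define

$$\Gamma_0=L_1(\beta^2+B/m)/\delta,\qquad\Gamma_{t+1}=(1+\lambda+L_1\delta)\Gamma_t+\Gamma_0.$$

Since $B=O(n^3(b+\ln(qm))\ln m)$, we have $\Gamma_n=O(n^4\Delta)$. If $\Gamma_n>\delta^4$, then $n^8\Delta$ is bounded below by a positive constant, and the theorem follows from $|\mathrm{Edge}_t|\le1$. So assume that $\Gamma_n\le\delta^4$.

Let $\mathcal T_t$ consist of the decoders

$$(x,s)\mapsto\pm\sqrt{\Gamma_n}\,K_0(x,x')\hat K_t(s,s'),\qquad(x',s')\in\mathcal X\times\Sigma.$$

Working backwards in time, define

$$\mathcal F_n=\mathcal T_n,\qquad\mathcal F_t=\mathcal T_t\cup\bigcup_{f\in\mathcal F_{t+1}}\mathcal D(f,F_t).$$

These families are deterministic, and each has at most $(8Z^l)^{n+1}$ members.

Initially, the styles are independent of the ratings. Every decoder therefore satisfies

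$$\mathbb Ee^{2\delta f(X_i,s_i)}\le1+4\delta^2\|f(\cdot,s_i)\|^2\le e^{\delta\|f(\cdot,s_i)\|^2}.$$

Hence $\mathbb Ee^{\delta mG(f)}\le1$, and the initial gain exceeds $\Gamma_0$ with probability at most $e^{-B}$.

By Lemma 2 and induction, every member of $\mathcal F_t$ has gain at most $\Gamma_t$ after round $t$, for all $t\le n$. The total probability of failure is at most

$$(n+1)(8Z^l)^{n+1}\sqrt m\,e^{-B}\le1/m.$$

Apply (2) to the members of $\mathcal T_t$, with $a=\sqrt{\Gamma_n}$, and average over $(x',s')=(X_j,s_j)$. This gives $|\operatorname{av}K_0(X_i,X_j)\hat K_{ij}|\le5\sqrt{\Gamma_n}$. Therefore

$$|\mathrm{Edge}_t|\le5\sqrt{\Gamma_n}+2\beta=O(n^4\sqrt\Delta).\qquad\square$$

## 5. Initialising mElo to Meet the Bound

We now show that mElo can amplify information at the largest rate that Theorem 1 allows. It is convenient to begin with a provisional period, in which the forecast inside the update is held at one half. The remark at the end of this section removes that modification.

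**Algorithm 1.** mElo with a provisional period.

> **Input:** $\rho>0$, $\eta>0$ and an integer $n_2$.
> 1. Draw all rating coordinates independently from $N(0,\rho^2/(2m))$.
> 2. For $n_1=\lfloor n^*\rfloor$ rounds, apply (1) with learning rate $2\sqrt\lambda$ and with $\sigma(A_{ij})$ replaced by $1/2$.
> 3. For $n_2$ rounds, apply (1) with learning rate $\eta$.
>
> **Output:** the forecasts $\sigma(A_{ij})$.

**Theorem 2.** *Fix a balanced game. There is a constant $c>0$, depending only on the game, with the following property. For every $\varepsilon>0$, there are $\rho,\eta,n_2$, independent of $m$, such that for all large $m$, Algorithm 1 has edge at least $c$ with probability at least $1-\varepsilon$. For rock–paper–scissors, we may also require that its error is at most $\varepsilon$. Ratings of $O(\ln m)$ bits suffice.*

In this section, implied constants may depend on the game. Write $\iota=\sqrt{-1}$, $\mu=\sqrt\lambda$ and $\Lambda=1+\lambda$. Identify $C_i$ with $z_i\in\mathbb C$. Then $\Omega$ is multiplication by $-\iota$, and $A_{ij}=\operatorname{Im}(\bar z_iz_j)$. We now use the inner product $\langle v,z\rangle=\operatorname{av}\bar v_iz_i$ and its norm.

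We condition on styles whose frequencies are within $m^{-1/3}$ of $\pi$, an event of probability $1-o(1)$. Let $U\subset\mathbb C^m$ be the $q$-dimensional space of vectors that are constant on each style, and let $\Pi$ be the orthogonal projection onto $U$.

The Hermitian matrix $H_{ij}=-\iota K_{ij}/(m-1)$ satisfies $H=\Pi H\Pi$, and its spectrum is symmetric about zero. In the basis of normalised style indicators, its restriction to $U$ is within $O(m^{-1/3})$ of the matrix of $-\iota K$ on $L^2(\pi)$. Its largest eigenvalue is therefore $\mu_m=\mu+O(m^{-1/3})$. Let $\phi$ be a corresponding unit eigenvector.

### 5.1. The Provisional Period

**Lemma 3.** *Write the ratings at the end of the provisional period as $\rho w$. For every $\varepsilon>0$, there is $\Theta\ge1$, independent of $\rho$ and $m$, such that for all large $m$, with probability at least $1-\varepsilon$,*

$$\|w\|\le\Theta\qquad\text{and}\qquad|\langle\phi,w\rangle|\ge1/\Theta.$$

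**Proof.** A provisional round multiplies the ratings by $I+\mu J$, where $J_{ij}=-\iota Y_{ij}$ for matched pairs and $J_{ij}=0$ otherwise. The matrix $J$ is Hermitian, $J^2=I$ and $\mathbb EJ=H$.

Consider the variables $Y_{ij}\mathbf 1\{i\text{ meets }j\}$ for $i<j$. Their variances are at most $1/(m-1)$. Their covariances have modulus at most $(m-1)^{-2}$ for overlapping pairs, and at most $2(m-1)^{-2}(m-3)^{-1}$ for disjoint pairs. So their covariance matrix has absolute row sums at most $4/(m-1)$. Their coefficients in $\langle v,Jz\rangle$ are $-\iota(\bar v_iz_j-\bar v_jz_i)/m$. For fixed $v$ and $z$, it follows that

$$\mathbb E|\langle v,(J-H)z\rangle|^2\le16\|v\|^2\|z\|^2/m. \tag{8}$$

Run the provisional rounds from any vector $w^{(0)}$ independent of the games. Put $e_t=\mathbb E\|w^{(t)}\|^2$, $p_t=\mathbb E\|\Pi w^{(t)}\|^2$ and $\Lambda_m=1+\mu\mu_m$. Using $J^2=I$, and applying (8) to an orthonormal basis of $U$, we get

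$$e_{t+1}\le\Lambda e_t+2p_t,\qquad p_{t+1}\le\Lambda_m^2p_t+16q\lambda e_t/m.$$

For large $m$, we have $\lambda+\Lambda\le\Lambda_m^2$. So $p_t+16qe_t/m$ grows by a factor of at most $\Lambda_m^2+32q/m=\Lambda^2+O(m^{-1/3})$ per round. Substituting into the first inequality gives

$$e_t\le\Lambda^te_0+O\big(\Lambda^{2t}(p_0+e_0/m)\big),\qquad t\le n_1. \tag{9}$$

For the Gaussian start, $e_0=1/m$ and $p_0=q/m^2$. Since $2m/3\le\Lambda^{n_1}\le m$, we obtain $\mathbb E\|w\|^2=O(1)$. Markov's inequality gives the first bound.

For the second bound, let $P$ be the product of the $n_1$ update matrices. If we start from $\phi$, then $\Lambda_m^{-t}\langle\phi,w^{(t)}\rangle$ is a martingale starting at one. By (8) and (9), its increments have variance $O(1/m)$. Hence $\|P\phi\|\ge m/2$ with probability $1-o(1)$.

The factors of $P$ are Hermitian, independent and identically distributed, so the same holds for $\|P^*\phi\|$. Now return to the Gaussian start. Given the games, $\langle\phi,w\rangle=\langle P^*\phi,w^{(0)}\rangle$ is a circular complex Gaussian with variance $\|P^*\phi\|^2/m^2$. When this variance is at least $1/4$, its modulus is below $1/\Theta$ with probability at most $4/\Theta^2$. □

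### 5.2. Proof of Theorem 2

Condition on a vector $w$ satisfying Lemma 3, applied with $\varepsilon/3$. The mean change in the ratings under (1) is $\frac\eta2(Hz-\Psi(z))$, where

$$\Psi(z)_i=\frac{-\iota}{m-1}\sum_j\tanh(A_{ij}/2)\,z_j.$$

Bounding operator norms by Frobenius norms shows that $\|\Psi(z)\|\le\|z\|^3$, and that $\Psi$ is $3r^2$-Lipschitz on the ball of radius $r$. Also, $\langle z,\Psi(z)\rangle\ge0$, because $A\tanh(A/2)\ge0$. So solutions of

$$\dot z=Hz-\Psi(z) \tag{10}$$

satisfy $\|z(s)\|\le e^{\mu_ms}\|z(0)\|$. Equation (10) is gradient ascent on the gain in log-likelihood,

$$\Phi(z)=\frac1{m(m-1)}\sum_{i,j}\left(\frac{K_{ij}A_{ij}}2-\ln\cosh\frac{A_{ij}}2\right)\ge\frac12\langle z,Hz\rangle-\|z\|^4.$$

By Section 2.1, the edge is at least $(1-1/m)\Phi$.

Fix $\mu'\in(0,\mu)$ larger than every eigenvalue of $-\iota K$ other than $\mu$. Let $\Pi_1$ project onto the eigenvectors of $H$ with eigenvalues above $\mu'$. These eigenvalues are all $\mu+o(1)$. Let $z(s)$ and $v(s)$ solve (10) from $\rho w$ and $\rho\Pi_1w$ respectively, so that $\rho/\Theta\le\|v(0)\|\le\rho\Theta$.

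We will choose a small $\kappa$, a large $R\ge\kappa\Theta$, a small $\rho\le\kappa/\Theta$ and a large $n_2$, in that order, and then let $m\to\infty$. Put $T=\mu^{-1}\ln(R/\rho)$ and $\eta=2T/n_2$. For large $m$, we have $e^{\mu_ms}\le2e^{\mu s}$ on $[0,T]$.

*Step 1: $v(T)$ gives good forecasts.* Define $s_0\ge0$ by $e^{\mu s_0}\|v(0)\|=\kappa$. Then

$$T-s_0\ge\mu^{-1}\ln\big(R/(\kappa\Theta)\big)\ge0.$$

Variation of constants gives $\|v(s_0)-e^{s_0H}v(0)\|=O(\kappa^3)$. Hence $\Phi(v(s_0))\ge\mu\kappa^2/2-O(\kappa^4)-o(1)$.

Fix $\kappa$, depending only on the game, so that for large $m$ this is at least $2c:=\mu\kappa^2/4$ and $\kappa/2\le\|v(s_0)\|\le2\kappa$. Since $\Phi$ cannot decrease along (10), we have $\Phi(v(T))\ge2c$.

For rock–paper–scissors, $v(0)$ is within $o(1)$ of a multiple of $(\chi^{X_i})_i$, where $\chi=(-1+\iota\sqrt3)/2$. The solution remains in $U$, where (10) is a three-dimensional system whose coefficients converge as $m\to\infty$. By continuous dependence, $v_i(s)=\zeta(s)\chi^{X_i}+o(1)$ on $[0,T]$, where

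$$\dot\zeta=\frac{\theta-\hat\theta}{\sqrt3}\,\zeta,\qquad\hat\theta=\tanh\frac{\sqrt3|\zeta|^2}4.$$

Here $\hat\theta$ is the forecast of $K(x,x+1)$. It converges monotonically to $\theta$, uniformly over starting values $\kappa/3\le|\zeta(s_0)|\le3\kappa$. So for large $R$, the error of $v(T)$ is at most $\varepsilon/4$.

*Step 2: $z(T)$ is close to $v(T)$.* Put $y(s)=\|z(s)-v(s)\|/(\rho e^{\mu s})$. Both solutions have norm at most $2\Theta\rho e^{\mu s}$. Variation of constants gives

$$y(s)\le\Theta e^{-(\mu-\mu')s}+24\Theta^2R^2\int_0^se^{-2\mu(T-r)}y(r)\,dr.$$

By Grönwall's inequality, $y(T)=O(e^{-(\mu-\mu')T})$, with a constant that depends on $\Theta$ and $R$ but not on $\rho$ or $m$. Thus $\|z(T)-v(T)\|=Ry(T)$ is as small as we wish when $\rho$ is small.

*Step 3: the ratings follow $z$.* Each round changes the rating vector by at most $\eta$ times its norm. The ratings therefore stay in the ball of radius $\rho\Theta e^{2T}$. On this ball, the right-hand side of (10) is bounded and Lipschitz, uniformly in $m$.

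Let $E_r$ be the mean squared distance between $z(r\eta/2)$ and the ratings $r$ rounds after the provisional period. Separating each update into its conditional mean and its noise gives

$$E_{r+1}\le(1+O(\eta))E_r+O(\eta^2),\qquad E_0=0,$$

with constants independent of $m$ and $n_2$. Hence $E_{n_2}=O(\eta)$. For large $n_2$, the final ratings are as close to $z(T)$ as we wish, with probability at least $1-\varepsilon/3$.

Both $\Phi$ and $\sqrt{\mathrm{Err}}$ are Lipschitz on the ball of radius $2\Theta R+1$, uniformly in $m$ and $\rho$. The three steps therefore give the claimed edge and error.

*Step 4: finite precision.* With probability $1-o(1)$, every initial rating has modulus at most one. All later ratings then have modulus $m^{O(1)}$. In the maximum norm, each provisional round is $2$-Lipschitz, and each of the last $n_2$ rounds is $m^{O(1)}$-Lipschitz on this range. Rounding to a sufficiently small fixed power of $1/m$ thus changes the final ratings by $o(1)$. This takes $O(\ln m)$ bits. □

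**Remark:** Theorem 2 also holds for the unmodified update (1), with one extra round. Multiply the initial ratings by $\nu=m^{-L}$, for a large constant $L$, and apply (1) with learning rate $2\mu$ for $n_1$ rounds. The ratings divided by $\nu$ follow the provisional rule up to errors of size $\nu^2m^{O(1)}$, which are negligible as in Step 4. One round with learning rate $2/\nu$ then produces the ratings $\rho Jw+o(1)$. Now $\|Jw\|=\|w\|$, and by (8), $\langle\phi,Jw\rangle=\mu_m\langle\phi,w\rangle+o(1)$ in probability. So the conclusions of Lemma 3 still hold, and Section 5.2 uses nothing else about $w$.

## 6. Very Large Ratings

A very large rating can carry a copy of the whole dataset. This beats the threshold $n^*$, but it does not remove the logarithm.

**Proposition 2.** *Fix a balanced game and $\varepsilon>0$.*

1. *Even with ratings of unlimited size, the edge of a distributed system tends to zero in probability throughout the first $(1-\varepsilon)\ln m/\ln(2+2\lambda)$ rounds.*
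2. *For large $m$, some distributed system with $O(m\ln m)$ bits has expected error at most $\varepsilon$ after $\log_2m+O(1)$ rounds.*

**Proof.** Given the system's randomness, a rating after $t\le n$ rounds is determined by a binary tree containing $2^t$ names and $2^t-1$ results. Storing that tree instead takes $O(2^n\ln m)$ bits. Theorem 1 now gives the first claim.

For the second claim, the players record the games of the first $n_0$ rounds. In later rounds, opponents pool these records. Suppose that $k$ players hold a given record and $k'\le k$ more learn it in the next round. Then

$$\mathbb Ek'=\frac{k(m-k)}{m-1},\qquad\frac1{k+k'}\le\frac1k-\frac{k'}{2k^2}.$$

So the expectation of $m/k-1$ at least halves in each round. After $\lceil\log_2m\rceil+r$ rounds of pooling, the expected fraction of players lacking the record is at most $2^{-r}$.

Each player now fits an assignment $x$ by least squares to the records that they hold. If they lack a fraction $\alpha$ of the records, then $Q(x)\le Q(X)+4\alpha$. By Proposition 1, the expected average of $D(x)$ over the players is at most $8\cdot2^{-r}+256\ln q/n_0+o(1)$.

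In one last round, each player copies their opponent's assignment. The forecast for $(i,j)$ is read from the assignment now held by $i$. As the opponent is uniformly random, the expected error is at most $m/(m-1)$ times the preceding bound. Take $r$ and $n_0$ large. □

## 7. An Example

The simulation in Section 8 of [1] uses a cycle in which the favourite wins with probability $0.8$. Give each of $m$ players one of those three styles at random. Then $\theta=0.6$ and $\lambda=0.12$, and the provisional learning rate is about $0.69$. As $m\to\infty$, the number of games per player needed to reach a small fixed error is as follows, with the constants rounded.

| System | Games per player |
|---|---|
| Centralised least squares | $O(1)$ |
| Best distributed system with unlimited ratings | between $1.24\ln m$ and $1.44\ln m$ |
| Any distributed system with $m^{o(1)}$ bits | at least $8.82\ln m$ |
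| Tuned mElo | $8.82\ln m$ |

The disjoint-neighbourhood argument of Section 2.2 gives only $0.72\ln m$. The ratio between $n^*$ and that bound grows without limit as the cycle weakens.

## 8. Advice to the Practitioner

Our results are asymptotic, and the lower-order terms in Corollary 1 are too large to give numerical guarantees for realistic populations. With that caveat, they suggest the following for a new, randomly paired population playing a balanced game.

- Expect a period in which the forecasts are no better than a coin toss. This need not mean that the implementation is faulty or that the game has no structure.
- Start from small random ratings, with a provisional learning rate near $2\sqrt\lambda$. Reduce the learning rate afterwards.
- Do not expect extra dimensions or a different normalisation to improve on the leading term $n^*$ while the ratings remain compact.
- If early accuracy matters, pool the first results and fit them centrally.

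## 9. Conclusions and Future Work

For balanced games under random pairing, compact distributed ratings need $(1+o(1))\ln m/\ln(1+\lambda)$ games per player, and tuned mElo attains this. In this setting, the remaining gap between mElo and a centralised estimator is caused by the distributed property.

Several questions remain. We have not determined the exact constant for ratings of polynomial or unlimited size. The normalised update of [1] is subject to our lower bound, but we have not shown that it attains it. Theorem 1 also says little about games with a substantial transitive part, and it does not cover schedules chosen by the rating system. It would be useful to know how quickly the cyclic part can be learned in those settings.
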